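# Limits of Feature Learning via Regularisation: The Minimal Penalty for Brownian Kernel Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Brownian kernel neural network (BKerNN) of Follain and Bach learns linear features by penalising the scales $\sigma_1,\dots,\sigma_d$ of its first-layer weights. Its analysis covers one of five proposed penalties, and leaves open the concave penalties and the mis-specified case. We study all penalties on the scales at once, for the square loss at infinite width. Up to logarithmic factors, the smallest penalty that prevents overfitting is $V/n$, where the volume $V$ solves $V=\prod_a(1+\sigma_a/V)$. Penalising the volume gives the minimax rate $n^{-2/(k+2)}$ for Lipschitz functions of $k$ hidden features, without knowledge of $k$. No separable penalty $\sum_a\phi(\sigma_a)$ does so, even if $\phi$ is non-convex and chosen by an oracle: the best such penalty has exactly the rate obtained by replacing $k$ with $k+\frac{d-k}{d+1}$. For the two concave penalties, global minimisers converge at most polylogarithmically fast, for every non-constant target and every regularisation parameter.

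## 1. Introduction

In a multi-index model, the regression function has the form $f^*(x)=g(P^\top x)$, where $P\in\mathbb R^{d\times k}$ has orthonormal columns. When $g$ is Lipschitz and $P$ is known, the minimax squared error from $n$ samples is of order $n^{-2/(k+2)}$ (Stone, 1982). A feature learning method should approach this rate without being given $P$ or $k$.

Follain and Bach (2024) propose to learn the features through regularisation. Their estimator, BKerNN, is kernel ridge regression with an average of Brownian kernels over projections $w^\top x$, where the law of $w$ is also learnt. They introduce five penalties on this law and, for the basic one, prove a rate $\min((d/n)^{1/2},n^{-1/6})$ for Lipschitz losses in the well-specified case. They leave open the analysis of the concave penalties (their Section 2.5), which do best in their Experiment 3. They also expect adaptivity to hidden features when $f^*$ is only Lipschitz (their Section 4.2).

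In this work, we determine how far any penalty on the scales of the weights can go. For the square loss, uniform covariates on a cube and $k<d$, the rates over Lipschitz $k$-index models are as follows, up to logarithmic factors.

| Penalty | Best rate | Reference |
|---|---|---|
| Concave variable or concave feature | no polynomial rate | Theorem 14 |
| Basic, variable or feature | $n^{-2/(k_d+2)}$, with $k_d=k+\frac{d-k}{d+1}$ | Theorem 13 |
| Best of all separable penalties | $n^{-2/(k_d+2)}$ | Theorem 13 |
| Volume penalty (new) | $n^{-2/(k+2)}$ | Corollary 6 |

The volume is the exponential of the concave penalty, at a self-consistent value of its parameter. Theorem 10 shows that every penalty that avoids overfitting must essentially dominate it.

**Concave and minimal penalties.** In linear models, global minimisers of concave penalised least squares have oracle properties (Zhang and Zhang, 2012), in line with the motivation of Fan and Li (2001). BKerNN behaves differently because one direction is enough to interpolate the data. Minimal penalties were introduced by Birgé and Massart (2007), and Arlot and Bach (2009) expressed them through degrees of freedom for families of linear smoothers. Our volume plays that role for an infinite-dimensional family of kernels, and we bound the out-of-sample error. Products of inverse bandwidths appear similarly in the priors of Bhattacharya, Pati and Dunson (2014).

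**Rates for multi-index models.** Model selection reaches the minimax rate up to logarithms (Baraud and Birgé, 2014). Our question is which regularisers of a wide network reach it. Bach (2017) obtains exponents depending only on $k$ for convex neural networks. Huang et al. (2025) learn a linear map inside a kernel under a hard rank constraint, with a rate that they note is suboptimal. Recent work on learnt Brownian kernels bounds Gaussian complexities (Mohammadigohari et al., 2026; Mohammadigohari and Mücke, 2026). We know of no earlier lower bound covering all separable penalties.

**Overfitting in fixed dimension.** Rakhlin and Zhai (2019) and Haas et al. (2023) show that overfitting with Laplace or Sobolev kernels is inconsistent. Proposition 9 is a counterpart for learnt kernels of arbitrary anisotropy. It loses logarithmic factors, but also detects polynomially small amounts of overfitting.

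### 1.1 Plan of the Paper and Notations

Section 2 defines the estimators and the volume. Section 3 gives the upper bounds and Section 4 the lower bounds. Lemmas are proved in Appendix A.

We observe $y_i=f^*(x_i)+\xi_i$ for $i\le n$. The $x_i$ are i.i.d. with law $\mu$, the $\xi_i$ are i.i.d. $\mathcal N(0,1)$ and independent of them, and $M:=\|f^*\|_\infty\le1$. Subscripts $n$ and $\mu$ denote empirical and population $L^2$ norms and inner products. We write $\mu_n$ for the empirical measure, $\bar y$ for the mean response, $L:=\log n$, $\mathbf 1:=(1,\dots,1)$, and $\odot$ for the entrywise product.

With $T_a$ the clipping to $[-a,a]$, the error of $f$ is $\mathcal E(f):=\|T_2f-f^*\|_\mu^2$. It satisfies
$$\|T_1(f-f^*)\|_\mu^2\le\mathcal E(f)\le\|f-f^*\|_\mu^2,$$
so our lower bounds hold with or without clipping. The class $\mathcal L_k$ consists of the functions $g(P^\top\cdot)$ with $P^\top P=I_k$, $g$ 1-Lipschitz and $|g|\le1$. Positive constants $c,C$ may change from line to line.

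## 2. Penalties on the Scales of the Weights

### 2.1 The Estimator

Let $\nu$ be a probability measure on $\mathbb R^d$ with finite second moment $\Sigma_\nu:=\int ww^\top d\nu(w)$, and let $H_{w,b}(x):=1_{w^\top x>b}$. We define $\|f\|_\nu$ as the least norm in $L^2(\nu\otimes db)$ of a function $\alpha$ such that
$$f(x)-f(x')=\iint\alpha(w,b)\big(H_{w,b}(x)-H_{w,b}(x')\big)\,db\,d\nu(w)\quad\text{for all }x,x'.\tag{1}$$
Equivalently, $f=f(0)+\int g_w(w^\top\cdot)\,d\nu(w)$ with $g_w(0)=0$ and $g_w'=\alpha(w,\cdot)$. Thus $\|f\|_\nu$ is the norm of $f-f(0)$ in the reproducing kernel Hilbert space of the BKerNN kernel. Multiplying all weights by $u>0$ divides $\|f\|_\nu^2$ by $u$.

**Definition 1 (Scales and Penalised Estimator).** The *feature scales* $\sigma(\nu)\in\mathbb R_+^d$ are the square roots of the eigenvalues of $\Sigma_\nu$. The *variable scales* are the square roots of its diagonal entries. A *penalty* is any $\Phi:\mathbb R_+^d\to[0,\infty]$ with $\Phi(0)=0$, symmetric in the case of feature scales. A *minimiser* is any
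$$(\hat\nu,\hat f)\in\operatorname*{arg\,min}_{\nu,f}\ \|y-f\|_n^2+\|f\|_\nu^2+\Phi(\sigma(\nu)).$$
We write $\hat\sigma:=\sigma(\hat\nu)$.

Unless stated otherwise, our results hold for both kinds of scales. In both cases there is an orthonormal basis $(u_a)$ with $\sigma_a^2=u_a^\top\Sigma_\nu u_a$, so
$$\rho_\nu(x-x'):=\iint\big(H_{w,b}(x)-H_{w,b}(x')\big)^2db\,d\nu=\int|w^\top(x-x')|\,d\nu\le\sum_a\sigma_a|u_a^\top(x-x')|.\tag{2}$$

To recover the estimators of Follain and Bach, double their objective and divide their weights by $\lambda$.

1. The **variable and feature penalties** become $\lambda^2\sum_a\sigma_a$.
2. The **concave variable and concave feature penalties** become $\frac\lambda s\sum_a\log(1+\lambda s\sigma_a)$. For the latter we follow their finite-width definition, through singular values.
3. The Euclidean **basic penalty** becomes $\lambda^2m_1$, with $m_1:=\int\|w\|_2\,d\nu\le\|\sigma(\nu)\|_2$. Reweighting $\nu$ by $\|w\|_2/m_1$ and moving $w$ to $m_1w/\|w\|_2$ preserves the kernel and gives equality. Its estimators are therefore those of $\Phi=\lambda^2\|\sigma\|_2$.

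Minimisers exist when $\Phi$ is lower semicontinuous and non-decreasing with bounded sublevel sets. Indeed, a minimising sequence of measures has a weakly convergent subsequence, along which the kernel matrices converge, and the scales can only drop in the limit. This covers the penalties above and all those we construct.

### 2.2 The Volume

**Definition 2 (Volume).** For $\delta>0$, let $N_\sigma(\delta):=\prod_a(1+\sigma_a/\delta)$. The *volume* $V(\sigma)$ is the unique $v\ge1$ with $N_\sigma(v)=v$. For $\sigma\neq0$, $\delta_*(\sigma)$ is the solution of $N_\sigma(\delta)=n$, and $\delta_*(0):=0$.

The definition gives $N_\sigma(\delta/u)\le u^dN_\sigma(\delta)$ for $u\ge1$, and $N_\sigma(\max(V,\delta_*))=\min(V,n)$. If $\sigma$ has at most $k$ non-zero entries, it also gives
$$V(\sigma)\le2^k\max\big(1,\|\sigma\|_\infty^{k/(k+1)}\big),\qquad\text{whereas}\qquad V(t\mathbf 1)\ge t^{d/(d+1)}.\tag{3}$$

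We will compare minimisers with the following functions. Fix a smooth even $\psi:\mathbb R\to[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$.

**Lemma 3 (Comparison Functions).**

(a) Let $f^*=g(P^\top\cdot)\in\mathcal L_k$, $0<\epsilon\le1$, $R\ge\max(1,\max_i\|P^\top x_i\|_2)$ and $t=R^k\epsilon^{-k-1}$. There are $\nu$ and $f$ with $\Sigma_\nu=t^2PP^\top$ and $\|f-f^*\|_n^2+\|f\|_\nu^2\le C_k\epsilon^2$.

(b) Let $0\le\sigma'\le\sigma$ entrywise, and suppose that finitely many open balls with centres $\sigma'\odot c_j$ and radii $\delta_j$ are disjoint. There is $\nu$ with $\Sigma_\nu=\operatorname{diag}(\sigma)^2$ such that $f(x)=\sum_jv_j\psi(\|\sigma'\odot(x-c_j)\|_2/\delta_j)$ satisfies $\|f\|_\nu^2\le C_d\sum_jv_j^2/\delta_j$.

## 3. Statistical Analysis: Upper Bounds

In this section $n\ge3$, the dimension is arbitrary, and constants without a subscript are universal. We only assume that $\mathbb E\,x_1x_1^\top\preceq2I_d$. For a large universal constant $C_0$, define
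$$r(\sigma):=1+\sum_a\min(1,\sigma_a),\qquad\Pi(\sigma):=C_0\frac Ln\big(r(\sigma)^2V(\sigma)+r(\sigma)d\big).$$
The *volume penalty* is $\Phi_{\rm vol}:=\Pi-\Pi(0)$. In fixed dimension, $\Pi$ is of order $LV/n$.

**Lemma 4 (Uniform Control by the Volume).** Outside an event of probability at most $2/n+\mathbb P(\frac1n\sum_ix_ix_i^\top\not\preceq2I_d)$, all $\nu$ and $f$ satisfy
$$2|\langle\xi,f-f^*\rangle_n|\le\tfrac12\|f-f^*\|_n^2+\tfrac14\|f\|_\nu^2+\tfrac12\Pi(\sigma(\nu)),\tag{4}$$
$$\mathcal E(f)\le16\|f-f^*\|_n^2+9\|f\|_\nu^2+\Pi(\sigma(\nu)).\tag{5}$$

**Theorem 5 (Oracle Inequality for Every Penalty).** On the event of Lemma 4, every minimiser of every penalty satisfies
$$\mathcal E(\hat f)\le C\inf_{\nu,f}\big\{\|f-f^*\|_n^2+\|f\|_\nu^2+\Phi(\sigma(\nu))\big\}+C\Delta,\qquad\Delta:=\sup_\sigma\{\Pi(\sigma)-\Phi(\sigma)\}.$$

**Proof.** Compare the objective at $(\hat\nu,\hat f)$ and at $(\nu,f)$, and apply (4) to both pairs. With $\sigma=\sigma(\nu)$,
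$$\tfrac12\|\hat f-f^*\|_n^2+\tfrac34\|\hat f\|_{\hat\nu}^2+\Phi(\hat\sigma)-\tfrac12\Pi(\hat\sigma)\le\tfrac32\|f-f^*\|_n^2+\tfrac54\|f\|_\nu^2+\Phi(\sigma)+\tfrac12\Pi(\sigma).$$
Use $\Phi(\hat\sigma)\ge\Pi(\hat\sigma)-\Delta$ on the left and $\Pi(\sigma)\le\Phi(\sigma)+\Delta$ on the right. This bounds all three terms of (5) for $(\hat\nu,\hat f)$. ∎

**Corollary 6 (Adaptivity of the Volume Penalty).** Take $\Phi_{\rm vol}$ with feature scales. On the same event, the following hold for every $k$.

(a) If $f^*=g(P^\top\cdot)\in\mathcal L_k$ and $R=\max(1,\max_i\|P^\top x_i\|_2)$, then
$$\mathcal E(\hat f)\le C_k\big((R^kL/n)^{2/(k+2)}+dL/n\big).$$

(b) If $\|f^*\|_\nu\le\Omega$, where $\Omega\ge1$ and $\nu$ is supported on the unit sphere of a $k$-dimensional subspace, then
$$\mathcal E(\hat f)\le C_k\big(\Omega^{2k/(2k+1)}(L/n)^{(k+1)/(2k+1)}+dL/n\big).$$

**Proof.** Here $\Delta=C_0(d+1)L/n$. If $\sigma$ has at most $k$ non-zero entries, all bounded by $t\ge1$, then (3) gives $\Phi_{\rm vol}(\sigma)\le C_k(t^{k/(k+1)}+d)L/n$.

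For (a), use Lemma 3(a) with $\epsilon=(R^kL/n)^{1/(k+2)}$. If this exceeds $1$, the claim follows from $\mathcal E\le9$. For (b), take $f=f^*$ and multiply the weights by $t=(\Omega^2n/L)^{(k+1)/(2k+1)}$, so that the squared norm is at most $\Omega^2/t$. ∎

Case (b) is the well-specified setting of Follain and Bach with $k$ hidden features. The same penalty serves in both cases, and it does not depend on $k$, $R$ or $\Omega$.

## 4. Statistical Analysis: Lower Bounds

From now on, $d$ is fixed, $\mu$ is uniform on $[-1,1]^d$, constants depend only on $d$, and $n$ is large. "With high probability" means with probability tending to one, uniformly in $f^*$ except in Theorem 14. Each event below is valid for all penalties at once. The penalty may therefore depend on $n$, on the data and on $f^*$.

### 4.1 The Minimal Penalty

Define the best fit at given scales, and its gain over a constant, by
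$$G(\sigma):=\inf\{\|y-f\|_n^2+\|f\|_\nu^2:\sigma(\nu)=\sigma\},\qquad\Gamma(\sigma):=G(0)-G(\sigma)\ge0.$$
Feature scales are understood up to order. At a minimiser, the first two terms of the objective sum to $G(\hat\sigma)$, and
$$\Gamma(\hat\sigma)-\Phi(\hat\sigma)\ge\Gamma(\sigma)-\Phi(\sigma)\quad\text{for all }\sigma.\tag{6}$$

The first lemma measures how much noise can be fitted at given scales.

**Lemma 7 (Fitting the Noise).** With high probability, all $\sigma$ satisfy
$$\text{(a)}\quad\Gamma(\sigma)\ge\frac{c\min(V(\sigma),n)-L^{d+2}}n,\qquad\qquad\text{(b)}\quad\delta_*(\sigma)\,G(\sigma)\le L^{d+4}n.$$

The second limits how much can be fitted by a function with small population error.

**Lemma 8 (Localised Multiplier Inequality).** With high probability, the following holds for all $\nu$ and $f$, all $\delta>0$ with $N:=N_{\sigma(\nu)}(\delta)\le n^2$, and all integers $1\le K\le n$. With $h=f-f^*$ and $\mathcal E=\mathcal E(f)$,
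$$\langle\xi-f^*,h\rangle_n-\tfrac12\|h\|_n^2\le L^3\Big[K\sqrt{\mathcal E}\Big(\sqrt{\tfrac Nn}+M+\sqrt{\mathcal E}\Big)+\frac N{Kn}+\|f\|_\nu\sqrt{\tfrac\delta n}+\frac M{\sqrt n}+\frac1n\Big].$$

Together, they show that a minimiser cannot hide its overfitting in narrow spikes.

**Proposition 9 (Overfitting Is Visible out of Sample).** With high probability, for every minimiser of every penalty and every $\theta\in[n^{-c},1]$, the quantity $Q:=\|\hat f-f^*\|_n^2+\|\hat f\|_{\hat\nu}^2$ satisfies
$$\Gamma(\hat\sigma)\le2Q+2M^2,\qquad Q\le\theta M^2+(L/\theta)^C\big(\mathcal E(\hat f)+1/n\big).$$

**Proof.** Write $h=\hat f-f^*$ and $\mathcal E=\mathcal E(\hat f)$. The function $\hat f$ minimises the quadratic $\|y-f\|_n^2+\|f\|_{\hat\nu}^2$, so its empirical mean is $\bar y$. Expanding this quadratic around $\hat f$ and evaluating at the constant $\bar y$ gives
$$\Gamma(\hat\sigma)=\|\hat f-\bar y\|_n^2+\|\hat f\|_{\hat\nu}^2\le\|\hat f\|_n^2+\|\hat f\|_{\hat\nu}^2\le2Q+2M^2.$$
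Stationarity along multiples of $\hat f$ gives $\|\hat f\|_{\hat\nu}^2=\langle y-\hat f,\hat f\rangle_n$, that is,
$$Q=\langle\xi-f^*,h\rangle_n+\langle\xi,f^*\rangle_n.\tag{7}$$
The last term is at most $M\sqrt{L/n}$ with high probability.

Let $\bar Q:=Q+M^2+L^{d+2}/n$, $V:=V(\hat\sigma)$ and $\delta_0:=\max(V,\delta_*(\hat\sigma))$. By Lemma 7(a),
$$N_{\hat\sigma}(\delta_0)=\min(V,n)\le Cn\bar Q.$$
We claim that $\|\hat f\|_{\hat\nu}^2\,\delta_0/n\le L^{d+5}\bar Q^2$. If $V\le n$, then $\delta_0=V\le Cn\bar Q$ and $\|\hat f\|_{\hat\nu}^2\le\bar Q$. If $V>n$, then $\bar Q\ge c$ and $\delta_0=\delta_*(\hat\sigma)$, and the claim follows from $\|\hat f\|_{\hat\nu}^2\le G(\hat\sigma)$ and Lemma 7(b).

Set $\gamma=\theta L^{-d-7}$, and apply Lemma 8 with $\delta=\gamma^2\delta_0$ and $K=\lceil\gamma^{-2d-1}\rceil$. We have $N\le\gamma^{-2d}\min(V,n)$, so $N\le n^2$ and $K\le n$ when $\theta\ge n^{-c}$ with $c$ small. Since $Q/2\le Q-\frac12\|h\|_n^2$, Equation (7) yields
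$$Q\le CL^3\Big[\gamma^{-3d-1}\sqrt{\mathcal E}\big(\sqrt{\bar Q}+\sqrt{\mathcal E}\big)+\gamma L^{(d+5)/2}\bar Q+\sqrt{\bar Q/n}\Big].$$
The middle term contributes at most $\theta\bar Q/4$. Young's inequality on the others gives $Q\le\frac\theta2\bar Q+(L/\theta)^C(\mathcal E+1/n)$, and we rearrange. ∎

**Theorem 10 (Minimal Penalty).** Let $f^*=0$. With high probability, every minimiser of every penalty satisfies
$$L^{-C}\sup_\sigma\Big\{c\,\frac{\min(V(\sigma),n)}n-\Phi(\sigma)\Big\}-\frac1n\ \le\ \mathcal E(\hat f)\ \le\ C\sup_\sigma\Big\{CL\,\frac{V(\sigma)}n-\Phi(\sigma)\Big\}.$$

**Proof.** The upper bound is Theorem 5 with $f=0$ and $\nu$ the point mass at $0$. By Lemma 7(a) and (6), the supremum on the left is at most $\Gamma(\hat\sigma)+L^{d+2}/n$. Proposition 9 with $M=0$ and $\theta=1$ bounds this by $L^C(\mathcal E(\hat f)+1/n)$. ∎

Up to logarithmic factors and the saturation at $V=n$, the error on pure noise is thus the amount by which the penalty falls short of $V/n$.

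### 4.2 Separable Penalties

By (3), the volume grows by a power of $t$ when one more scale is raised to $t$. Separable penalties grow only by a bounded factor. The next definition measures this factor.

**Definition 11 (Flat Penalty).** For $\kappa\ge1$, a penalty is *$\kappa$-flat* if $\Phi(\|\sigma\|_\infty\mathbf 1)\le\kappa\,\Phi(\sigma)$ for all $\sigma$.

Every penalty $\sum_a\phi(\sigma_a)$ with $\phi:\mathbb R_+\to[0,\infty]$ and $\phi(0)=0$ is $d$-flat, without any regularity or monotonicity assumption. Examples include bridge, SCAD and MCP penalties, and a price per unit of rank combined with a bound on the scales. All five penalties of Section 2.1 are $d$-flat.

The hard target is nearly uncorrelated with every half-space.

**Lemma 12 (Oscillating Target).** Let $1/\epsilon$ be a positive integer with $\epsilon^{-k-1}\le n$. There is $f^*\in\mathcal L_k$, depending only on the first $k$ coordinates and with $M\le\epsilon$, such that with high probability $z:=f^*-\int f^*d\mu_n$ satisfies
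$$\|z\|_n\ge c\epsilon,\qquad\sup_{w,b}|\langle z,H_{w,b}\rangle_n|\le C\sqrt L\,\epsilon^{(k+3)/2}.$$

**Theorem 13 (Exact Rate of Flat Penalties).** Let $1\le k<d$, let $k_d:=\frac{d(k+1)}{d+1}=k+\frac{d-k}{d+1}$, and let $1\le\kappa\le n^{(k_d-k)/(k+2)}$.

(a) There is $f^*\in\mathcal L_k$, depending on $n$ and $\kappa$, such that with high probability every minimiser of every $\kappa$-flat penalty satisfies
$$\mathcal E(\hat f)\ge L^{-C}(\kappa n)^{-2/(k_d+2)}.$$

(b) There is a $\kappa$-flat penalty such that, for each $f^*\in\mathcal L_k$, with high probability $\mathcal E(\hat f)\le CL(\kappa n)^{-2/(k_d+2)}$.

(c) For a suitable $\lambda$ and each $f^*\in\mathcal L_k$, the basic, variable and feature penalties achieve $\mathcal E(\hat f)\le CLn^{-2/(k_d+2)}$ with high probability.

**Proof.** (a) Take the target of Lemma 12 with $1/\epsilon=\lceil(L\kappa n)^{1/(k_d+2)}\rceil$. Our assumptions give $n^{1/(k+3)}\le1/\epsilon\le Ln^{1/(k+2)}$. Hence $\epsilon^{-k_d}\le\epsilon^{-k-1}\le n$, and both $\epsilon^{-k_d}$ and $n\epsilon^2$ grow polynomially in $n$.

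It suffices to rule out $\mathcal E(\hat f)\le L^{-C_1}\epsilon^2$ for a large constant $C_1$. Under this assumption, Proposition 9 with $\theta=L^{-2}$ gives
$$Q\le2\epsilon^2/L^2,\qquad\Gamma(\hat\sigma)\le3\epsilon^2.$$

We first show that $t:=\|\hat\sigma\|_\infty$ is large. We have $\langle\hat f,z\rangle_n\ge\|z\|_n^2-\sqrt Q\,\|z\|_n\ge c\epsilon^2$. Since $z$ has empirical mean zero, (1) gives
$$\langle\hat f,z\rangle_n=\iint\alpha(w,b)\,\langle z,H_{w,b}\rangle_n\,db\,d\hat\nu(w).$$
The integrand vanishes unless $|b|\le\|w\|_1$, and this region has measure at most $2dt$. By the Cauchy–Schwarz inequality,
$$c\epsilon^2\le\sqrt Q\,\sqrt{2dt}\;C\sqrt L\,\epsilon^{(k+3)/2}\le C\sqrt{t/L}\;\epsilon^{(k+5)/2}.$$
Thus $t\ge\epsilon^{-k-1}$.

We now raise all scales to $t$. Taking $\sigma=0$ in (6) gives $\Phi(\hat\sigma)\le\Gamma(\hat\sigma)$. Taking $\sigma=t\mathbf 1$ and using flatness then gives
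$$\Gamma(t\mathbf 1)\le\Gamma(\hat\sigma)+(\kappa-1)\Phi(\hat\sigma)\le3\kappa\epsilon^2.$$
However, $V(t\mathbf 1)\ge\epsilon^{-k_d}$ by (3). Lemma 7(a) therefore gives $\Gamma(t\mathbf 1)\ge c\epsilon^{-k_d}/n\ge cL\kappa\epsilon^2$, a contradiction.

(b) The event of Lemma 4 has high probability, since $\mathbb E\,x_1x_1^\top=I_d/3$. With feature scales, let
$$\Phi(\sigma)=\max\big(\Phi_{\rm vol}(\sigma),\ \Phi_{\rm vol}(\|\sigma\|_\infty\mathbf 1)/\kappa\big).$$
This penalty is $\kappa$-flat and has $\Delta\le CL/n$. Apply Theorem 5 and Lemma 3(a) with $R=\sqrt d$ and $\epsilon=(\kappa n)^{-1/(k_d+2)}$. By (3), the comparison measure has penalty at most $CL(\epsilon^{-k}+\epsilon^{-k_d}/\kappa)/n\le CL\epsilon^2$.

(c) Take $\epsilon=n^{-1/(k_d+2)}$, $R=\sqrt d$ and $t$ as in Lemma 3(a). By (3),
$$\Pi(\sigma)\le C_2\frac Ln\big(t^{d/(d+1)}+t^{-1/(d+1)}\|\sigma\|_\infty\big).$$
The three penalties lie between $\lambda^2\|\sigma\|_\infty$ and $d\lambda^2\|\sigma\|_\infty$. Choose $\lambda^2=C_2t^{-1/(d+1)}L/n$. Then $\Delta$ and the penalty of the comparison measure are both at most $Ct^{d/(d+1)}L/n\le CL\epsilon^2$, and Theorem 5 applies. ∎

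Since $k_d<k+1$, part (c) confirms the expectation of Follain and Bach that the convex penalties escape the curse of dimensionality. Part (a) shows that no separable modification improves their exponent. Up to logarithms, the minimax rate requires $\kappa$ as large as $n^{(k_d-k)/(k+2)}$.

The case $k=1$ is well-specified, because the hard target is a ridge function with $\int(g')^2\le2$. The lower bound is then $n^{-(d+1)/(2d+1)}$, which is the rate of Corollary 6(b) with $k=d$. With a separable penalty, single-index models are thus learnt no faster than functions of all $d$ variables can be. The volume penalty learns them at rate $n^{-2/3}$.

### 4.3 The Concave Penalties

For the logarithmic penalties, the failure is stronger and occurs at every non-constant target.

**Theorem 14 (No Polynomial Rate for the Concave Penalties).** Fix $f^*$ that is not $\mu$-almost surely constant. With high probability, for all $\lambda,s>0$, every minimiser for $\Phi(\sigma)=\frac\lambda s\sum_a\log(1+\lambda s\sigma_a)$ satisfies
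$$\min\big\{1,\max(s^2,\lambda s\|\hat\sigma\|_\infty)\big\}\le L^C\big(\mathcal E(\hat f)+1/n\big)^c.\tag{8}$$
In particular, for fixed $s$, with high probability $\mathcal E(\hat f)\ge(\log n)^{-C}$ for all $\lambda>0$.

**Proof.** We may assume that $e:=\mathcal E(\hat f)+1/n\le1$. Proposition 9, with $\theta$ a small power of $e$, gives $Q\le L^Ce^c$. It is enough to bound the left side of (8) by $L^3Q$, so we may also assume that $Q\le1/L$.

Then $G(\hat\sigma)\ge(\|\xi\|_n-\sqrt Q)^2\ge1/2$, and the empirical variance of $\hat f$ is bounded below by a positive constant depending on $f^*$. Let $t=\|\hat\sigma\|_\infty$. By (1) and (2), $|\hat f(x)-\hat f(x')|^2\le CQt$ on the cube. Hence $t\ge1$ for large $n$.

We compare $\hat\sigma$ with $n^3\hat\sigma$. Since $\delta_*(\sigma)\ge\|\sigma\|_\infty/n$, Lemma 7(b) gives $G(n^3\hat\sigma)\le L^{d+4}/n\le1/4$. The penalty increases by at most $3dL\lambda/s$. Optimality therefore forces
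$$\lambda/s\ge1/(12dL).$$

Next, we keep $\hat f$ and multiply the weights by $u$. The function $u\mapsto\|\hat f\|_{\hat\nu}^2/u+\Phi(u\hat\sigma)$ is minimal at $u=1$, so
$$Q\ge\|\hat f\|_{\hat\nu}^2=\frac\lambda s\sum_a\frac{\lambda s\hat\sigma_a}{1+\lambda s\hat\sigma_a}\ge\frac{\min(1,\lambda st)}{24dL}.$$
Finally, $\lambda st\ge s^2/(12dL)$. The left side of (8) is therefore at most $288d^2L^2Q\le L^3Q$. ∎

Letting $s$ vary with $n$ helps only by removing the concavity. By (8), a polynomial rate forces every $\lambda s\hat\sigma_a$ to be polynomially small, so each logarithm is evaluated where it is essentially linear.

The constrained form of the same penalty behaves well. For $v\ge1$, the constraint $\sum_a\log(1+\sigma_a/v)\le\log v$ is equivalent to $V(\sigma)\le v$. Let $\Phi$ be $0$ on this set and $\infty$ outside, with feature scales and $v=Cn^{k/(k+2)}$. Then $\Delta\le CLv/n$, and Theorem 5 with Lemma 3(a) gives the rate $Ln^{-2/(k+2)}$ on $\mathcal L_k$. The failure in Theorem 14 comes from passing from this non-convex constraint to its Lagrangian.

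## 5. Conclusion

The volume $V=\prod_a(1+\sigma_a/V)$ determines which penalties work for BKerNN. It is the minimal penalty, and it gives minimax adaptivity to hidden features. Separable penalties pay for $\frac{d-k}{d+1}$ extra dimensions, and logarithmic penalties lose every polynomial rate.

These results concern global minimisers at infinite width, which is also the setting of the statistical analysis of Follain and Bach. They do not contradict their experiments, which run a few descent steps with a small number of particles. They do show that the success of the concave penalties cannot be explained, for large $n$, by convergence to the infinite-width optimum. Efficient minimisation with the volume penalty, lower bounds at finite width, and the exact logarithmic factors remain open.

## Appendix A. Extra Lemmas and Proofs

### A.1 Proof of Lemma 3

For $F\in C_c^\infty(\mathbb R^p)$, let $I(F):=\int|\hat F(\zeta)|^2\|\zeta\|_2^{p+1}d\zeta$, so that $I(F(\cdot/t))=I(F)/t$. For $A\in\mathbb R^{p\times d}$, let $\nu_A$ be the law of $w=\sqrt p\,A^\top\omega$, with $\omega$ uniform on the unit sphere of $\mathbb R^p$. Then $\Sigma_{\nu_A}=A^\top A$.

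We use the classical ridge form of Fourier inversion. In polar coordinates, $F(z)=\mathbb E\,g_\omega(\omega^\top z)$, with the real functions $g_\omega(u)=c_p\int_{\mathbb R}\hat F(v\omega)|v|^{p-1}e^{ivu}dv$. Plancherel's identity gives $\mathbb E\int(g_\omega')^2=C_pI(F)$. Rescaling the argument by $\sqrt p$ and averaging over $\omega$ given $w$, we obtain
$$\|F(A\,\cdot)\|_{\nu_A}^2\le C_pI(F).\tag{9}$$

(a) Multiply $g$ by a 1-Lipschitz cut-off with values in $[0,1]$, equal to $1$ on the ball of radius $R$ and to $0$ outside the ball of radius $R+1$. The product $g_0$ is 2-Lipschitz. Let $F$ be its convolution with $\epsilon^{-k}\varphi(\cdot/\epsilon)$, where $\varphi$ is a smooth density supported in the unit ball. Then $\|F-g_0\|_\infty\le2\epsilon$. Since $|\hat\varphi(\zeta)|^2\|\zeta\|_2^{k-1}$ is bounded,
$$I(F)\le C_k\epsilon^{1-k}\int\|\nabla g_0\|_2^2\le C_k\epsilon^{1-k}R^k.$$
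Apply (9) to $F(\cdot/t)$ with $A=tP^\top$.

(b) Let $p\in\{d,d+1\}$ be odd, and let $A'$ be $\operatorname{diag}(\sigma')$, padded with a zero row if necessary. Now $I$ is a weighted sum of squared $L^2$ norms of derivatives of order $(p+1)/2$, so it is additive over disjoint supports. By (9), $\|f\|_{\nu_{A'}}^2\le C_d\sum_jv_j^2/\delta_j$.

Take $\nu=\frac12(\nu_{A'}+\nu_{A''})$, where $A''$ is diagonal with entries $(2\sigma_a^2-\sigma_a'^2)^{1/2}$. It has the required second moment. Multiplying $\alpha$ by $d\nu_{A'}/d\nu\le2$ in (1) shows that $\|f\|_\nu^2\le2\|f\|_{\nu_{A'}}^2$. ∎

### A.2 Proof of Lemma 4

We write $f$ as the mean of a random function from a small class. This is Maurey's sampling argument (Pisier, 1981), with a variance reduction in the spirit of Makovoz (1996), applied here to the input space.

**A quantiser.** For an integer $m\ge1$, define $\mathsf q_m(z)$ by rounding $z/(1+|z|)$ towards zero to a multiple of $1/m$, and then applying the inverse of $z\mapsto z/(1+|z|)$. Its level sets are $2m-1$ intervals. The mean value theorem gives $|z-\mathsf q_m(z)|\le(1+|z|)^2/m$.

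**The small classes.** Consider integers $q,J_1,J_2\ge0$ and $m_1,\dots,m_q\ge1$ with
$$\prod_{a\le q}(2m_a-1)+(q+1)J_1+(d+1)(q+J_2)\le D.$$
Given $U=(u_1,\dots,u_q)\in\mathbb R^{d\times q}$, form the vector space spanned by:

- all functions of $(\mathsf q_{m_a}(u_a^\top x))_{a\le q}$;
- $J_1$ functions $1_{\beta_j^\top U^\top x>b_j}$, with $\beta_j\in\mathbb R^q$;
- $J_2$ functions $H_{w_j,b_j'}$.

Let $\mathcal S_D$ be the union of all these spaces. Each has dimension at most $D$.

There are at most $D^22^D$ choices of the integers. For each choice, the restriction of the space to $2n$ given points is determined by the signs of at most $2nD$ polynomials of degree at most $2$ in at most $D$ real parameters. Any $m\ge D$ such polynomials have at most $(16em/D)^D$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). On $2n$ points, $\mathcal S_D$ is therefore a union of at most $e^{CDL}$ subspaces.

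It follows that, with probability at least $1-2/n$, all $D\ge1$ and $u\in\mathcal S_D$ satisfy
$$2|\langle\xi,u-f^*\rangle_n|\le\tfrac12\|u-f^*\|_n^2+CDL/n,\qquad\mathcal E(u)\le8\|u-f^*\|_n^2+CDL/n.\tag{10}$$

For the first inequality, add $f^*$ to each subspace. The projection of $\xi$ on it has Euclidean norm at most $\sqrt{D+1}+\sqrt{2v}$ with probability at least $1-e^{-v}$. We take $v=CDL$ and a union bound.

For the second, we use Györfi et al. (2002, Theorem 11.2). For a class of functions bounded by $3$, it states that
$$\mathbb P\big(\exists h:\|h\|_\mu>2\|h\|_n+\varepsilon\big)\le3\,\mathbb E[\mathcal N]\,e^{-n\varepsilon^2/2592},$$
where $\mathcal N$ is the empirical $L^2$ covering number on $2n$ points at radius $\sqrt2\,\varepsilon/24$. We apply it to $\{T_2u-f^*:u\in\mathcal S_D\}$. For $\varepsilon\le3$, each clipped subspace contributes at most $(C/\varepsilon)^{CD}$ to $\mathcal N$ (their Theorems 9.4 and 9.5), and for $\varepsilon>3$ the event is empty. We take $\varepsilon^2=CDL/n$ and sum over $D$.

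**Sampling.** Fix $\nu$ and a non-constant $f$ with $\|f\|_\nu<\infty$; constants already belong to $\mathcal S_1$. Write $r,V$ for $r(\sigma(\nu)),V(\sigma(\nu))$. Order the basis in (2) so that $\sigma_a>1$ exactly for $a\le q$, and note that $q\le r-1$. Set
$$m_a=\Big\lceil\frac{\sigma_a}{2V}\Big\rceil,\qquad\pi x=\sum_{a\le q}(u_a^\top x)u_a,\qquad\check x=\sum_{a\le q}\mathsf q_{m_a}(u_a^\top x)u_a.$$
Then $\prod_{a\le q}(2m_a-1)\le N_\sigma(V)=V$. For $\tau\in\{\mu,\mu_n\}$, the second moment bound and (2) give
$$\int\rho_\nu(\pi x-\check x)\,d\tau\le2V\sum_{a\le q}\int(1+|u_a^\top x|)^2d\tau\le12rV,\qquad\int\rho_\nu(x-\pi x)\,d\tau\le\sqrt2\sum_{a>q}\sigma_a\le2r.$$

Take the optimal $\alpha$ in (1), draw $(w,b)$ with density $\alpha^2/\|f\|_\nu^2$, and put $Z=\|f\|_\nu^2H_{w,b}/\alpha(w,b)$. Then $Z(x)-Z(x')$ has mean $f(x)-f(x')$ and second moment at most $\|f\|_\nu^2\rho_\nu(x-x')$. With independent copies of $Z$, $J=\lceil48rV\rceil$ and $J'=\lceil8r\rceil$, let
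$$\tilde f(x)=f(\check x)+\frac1J\sum_{j\le J}\big(Z_j(\pi x)-Z_j(\check x)\big)+\frac1{J'}\sum_{j\le J'}\big(Z_j'(x)-Z_j'(\pi x)\big).$$
We have $\mathbb E\tilde f=f$ pointwise, and $\mathbb E\|\tilde f-f\|_\tau^2\le\frac12\|f\|_\nu^2$ for both measures $\tau$. In particular,
$$\mathbb E\|\tilde f-f^*\|_n^2\le\|f-f^*\|_n^2+\tfrac12\|f\|_\nu^2.$$
Taking $J_1=J+J'$ and $J_2=J'$ shows that $\tilde f\in\mathcal S_D$ with $D\le C(r^2V+rd)$.

Averaging the first inequality of (10) over $\tilde f$ gives (4). Averaging the second, and using $\mathcal E(f)\le2\mathcal E(\tilde f)+2\|\tilde f-f\|_\mu^2$, gives (5). ∎

### A.3 Proof of Lemma 7

(a) Consider vectors $m=(m_1,\dots,m_d)$ of powers of two with $L^{d+1}\le N:=\prod_am_a\le n$. There are at most $CL^d$ of them. Split the cube into $N$ equal boxes, with $m_a$ along axis $a$, and denote their centres by $c_j$. Put $m'_a=m_a1_{m_a>1}$ and $\psi_j(x)=\psi(\|m'\odot(x-c_j)\|_2)$. On the cube, $\psi_j$ vanishes outside box $j$ and equals $1$ on a set of mass at least $c/N$.

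Let $Z_m:=\sum_j|\langle y-\mathbb Ey_1,\psi_j\rangle_n|$. The variable $S_j=\sum_i\xi_i\psi_j(x_i)$ satisfies $\mathbb ES_j^2\ge cn/N$ and $\mathbb ES_j^4\le C(n/N)^2$. Hölder's inequality gives $\mathbb E|S_j|\ge c\sqrt{n/N}$. As $S_j$ is symmetric given the covariates,
$$\mathbb EZ_m\ge\frac1n\sum_j\mathbb E|S_j|\ge c\sqrt{N/n}.$$
Since $\sum_j\psi_j\le1$, the Efron–Stein inequality gives $\operatorname{Var}Z_m\le C/n$. By Chebyshev's inequality, $Z_m\ge\frac12\mathbb EZ_m$ for all $m$, with probability at least $1-C/L$. Also $|\bar y-\mathbb Ey_1|\le\sqrt{L/n}$ with high probability. On these events,
$$Z'_m:=\sum_j|\langle y-\bar y,\psi_j\rangle_n|\ge c\sqrt{N/n}\quad\text{for all }m.$$

Now fix $\sigma$. As $\Gamma\ge0$, we may assume that $V\ge L^{d+2}$. Let $\delta=\max(V,\delta_*)$, and choose powers of two with $m_a\le\max(1,\sigma_a/\delta)<2m_a$. Then
$$4^{-d}\min(V,n)\le N\le\min(V,n)\le\delta.$$
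Let $f=\bar y+v\sum_je_j\psi_j$, where $e_j$ is the sign of $\langle y-\bar y,\psi_j\rangle_n$. Lemma 3(b), with $\sigma'=\delta m'$ and $\delta_j=\delta$, gives $\|f\|_\nu^2\le Cv^2N/\delta\le Cv^2$. Hence $\Gamma(\sigma)\ge2vZ_m'-Cv^2$, and we optimise over $v$.

(b) We interpolate with bumps at the nearest-neighbour scale, as in Rakhlin and Zhai (2019), but uniformly in $\sigma$. With high probability, all $b\in(0,2]^d$ satisfy
$$\#\{(i,j):i\ne j,\ |x_{ia}-x_{ja}|\le b_a\text{ for all }a\}\le2^dL^{d+1}n^2\prod_ab_a.\tag{11}$$
Indeed, all coordinate gaps exceed $n^{-3}$ with probability at least $1-d/n$. Rounding up then reduces (11) to $CL^d$ dyadic vectors $b$. For each of them the expected count is at most $n^2\prod_ab_a$, and Markov's inequality applies.

Let $\sigma\ne0$ and $D_{ij}=\|\sigma\odot(x_i-x_j)\|_2$. If $D_{ij}\le u$, the pair is counted in (11) for $b_a=\min(2,u/\sigma_a)$, and $\prod_ab_a\le3^d/N_\sigma(u)$. For $n\ge2^d$ we have $\|\sigma\|_\infty\ge\delta_*$, so $N_\sigma(2^{-l}\delta_*)\ge2^{l-1}n$ for $l\ge0$. At most $CL^{d+1}n2^{-l}$ pairs therefore satisfy $D_{ij}\le2^{-l}\delta_*$, and none does when $l>CL$.

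Put $\delta_i=\frac12\min(\delta_*,\min_{j\ne i}D_{ij})$. Summing over $l$ gives $\sum_i1/\delta_i\le CL^{d+2}n/\delta_*$. Lemma 3(b), with $\sigma'=\sigma$, $c_i=x_i$ and $v_i=y_i$, provides an interpolant. Since $\max_iy_i^2\le CL$ with high probability, $G(\sigma)\le CL^{d+3}n/\delta_*$. ∎

### A.4 Proof of Lemma 8

Let $\eta_i=\xi_i-f^*(x_i)$ and $\ell=3\sqrt L$. With high probability, $\max_i|\eta_i|\le\ell$.

**A polynomial family of partitions.** An integer $d\times d$ matrix $B$ with entries in $[-n^2,n^2]$ partitions the cube into *cells*, the level sets of $x\mapsto\lfloor Bx\rfloor$. Given $\nu$ and $\delta$, choose the row $B_a$ by rounding each entry of $\sigma_au_a/\delta$ to a nearest integer. The entries are in range because $N\le n^2$. The number of cells is at most $\prod_a(2\|B_a\|_1+1)\le CN$. Two points in one cell satisfy $\sigma_a|u_a^\top(x-x')|\le(d+1)\delta$, so by (2),
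$$\rho_\nu(x-x')\le d(d+1)\delta.\tag{12}$$

Call a cell $S$ *heavy* if $\mu(S)\ge1/(Kn)$. Let $\mathcal X_+$ be the union of the heavy cells and $\mathcal X_-$ its complement, so that $\mu(\mathcal X_-)\le CN/(Kn)$.

There are at most $n^C$ choices of $B$, $K$ and $S$. By binomial and Gaussian tail bounds, with high probability, all cells $S$ and all sets $S=\mathcal X_-$ satisfy
$$n\mu_n(S)\le C(n\mu(S)+L),\qquad\Big|\sum_{x_i\in S}\xi_i\Big|\le C\sqrt{Ln\mu_n(S)}.\tag{13}$$
In particular, $\mu_n(S)\le CLK\mu(S)$ for heavy cells.

**A pointwise inequality.** For $|\eta|\le\ell$ and all real $v,v'$,
$$\eta v-\tfrac12v^2\le\eta\,T_{10\ell}(v-v')+\eta\,T_1v'+12\ell^2(T_1v')^2.\tag{14}$$
To check this, note that the left side is at most $\ell^2/2$, and the first two terms on the right sum to at least $-11\ell^2$. This settles the case $|v'|>1$. If $|v'|\le1$ and $|v-v'|\le10\ell$, those two terms sum to $\eta v$. In the remaining case $|v|>9\ell$, and the left side is below $-31\ell^2$.

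For $x_i\in\mathcal X_+$, apply (14) with $v=h(x_i)$ and $v'=h(x')$, and average over $x'$ uniform in the cell of $x_i$. A bar will denote the cell average on $\mathcal X_+$, extended by zero. We obtain
$$\langle\eta,h\rangle_n-\tfrac12\|h\|_n^2\le\ell^2\mu_n(\mathcal X_-)+\big\langle\eta,\overline{T_1h}\big\rangle_n+12\ell^2\big\langle1,\overline{(T_1h)^2}\big\rangle_n+\langle\eta,u_f\rangle_n,\tag{15}$$
where $u_f(x):=1_{\mathcal X_+}(x)\,\mathbb E_{x'}T_{10\ell}(h(x)-h(x'))$, with $x'$ uniform in the cell of $x$.

By (13), the Cauchy–Schwarz inequality over cells, and $\|T_1h\|_\mu^2\le\mathcal E$, the first three terms of (15) are at most, respectively,
$$CL^2\Big(\frac N{Kn}+\frac1n\Big),\qquad CL\sqrt{\mathcal E}\Big(\sqrt{KN/n}+KM\Big),\qquad CL^2K\mathcal E.$$

**The last term.** Fix $B$, $K$ and $\beta\in\{j/n:1\le j\le n^2\}$. Let $\mathcal F_\beta$ be the set of $f$ for which some $\nu$ satisfies $\|f\|_\nu^2\rho_\nu(x-x')\le\beta^2$ whenever $x$ and $x'$ share a cell. For these functions, $|u_f|\le\beta+2M$.

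Condition on the covariates. Draw $x_i'$ uniformly in the cell of $x_i$ if that cell is heavy, and set $x_i'=x_i$ otherwise. Jensen's inequality and the Gaussian contraction principle give
$$\mathbb E_\xi\sup_{f\in\mathcal F_\beta}\sum_i\xi_iu_f(x_i)\le\mathbb E_{x',\xi}\sup_{f\in\mathcal F_\beta}\sum_i\xi_i\big(f(x_i)-f(x_i'))\big.$$
Let $\Xi$ be the maximum of $|\xi^\top v|/\|v\|_2$ over the non-zero vectors $v=(H_{w,b}(x_i)-H_{w,b}(x_i'))_{i\le n}$, with $\Xi=0$ if there are none. There are at most $(2n+1)^{d+1}$ such vectors, so $\mathbb E\,\Xi\le C\sqrt L$. By (1), (2) and the Cauchy–Schwarz inequality,
$$\sum_i\xi_i\big(f(x_i)-f(x_i')\big)\le\|f\|_\nu\,\Xi\,\Big(\sum_i\rho_\nu(x_i-x_i')\Big)^{1/2}\le\Xi\beta\sqrt n.$$
The Gaussian complexity of $\{u_f:f\in\mathcal F_\beta\}$ is thus at most $C\beta\sqrt{L/n}$.

Gaussian concentration now controls $\sup_f\langle\xi,u_f\rangle_n$. Since $|f^*|\le1$, symmetrisation, contraction and McDiarmid's inequality control $\sup_f(\langle f^*,u_f\rangle_\mu-\langle f^*,u_f\rangle_n)$. After a union bound over $B$, $K$ and $\beta$, with high probability,
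$$\langle\eta,u_f\rangle_n\le|\langle f^*,u_f\rangle_\mu|+C(\beta+M)\sqrt{L/n}\quad\text{for all }f\in\mathcal F_\beta.$$
Moreover, $|T_{10\ell}(v-v')|\le10\ell(|T_1v|+|T_1v'|)$, so $|\langle f^*,u_f\rangle_\mu|\le20\ell M\sqrt{\mathcal E}$.

Finally, let $\beta_0=\|f\|_\nu\sqrt{d(d+1)\delta}$. If $\beta_0\le n$, then (12) shows that $f\in\mathcal F_\beta$ for a grid value $\beta\le\beta_0+1/n$, and collecting the four terms of (15) proves the lemma. If $\beta_0>n$, the right side of the lemma exceeds $\ell^2/2$, which bounds its left side. ∎

### A.5 Proof of Lemma 12

We use the random sign construction of discrepancy theory (Beck and Chen, 1987). Fix a non-zero 1-Lipschitz function $\chi$ on $\mathbb R^k$, supported in $[-1,1]^k$, with $|\chi|\le1$ and $\int\chi=0$. Split $[-1,1]^k$ into cubes of side $2\epsilon$ with centres $c_j$. For signs $e_j$, the function
$$g=\epsilon\sum_je_j\,\chi\big((\cdot-c_j)/\epsilon\big)$$
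is 1-Lipschitz and bounded by $\epsilon$, and its mean square is a fixed positive multiple of $\epsilon^2$.

Only the cubes cut by the boundary of a half-space contribute to the integral of $g$ over it. There are at most $C\epsilon^{1-k}$ of them, and each contributes at most $C\epsilon^{k+1}$ in absolute value. A family of $n^C$ half-spaces approximates every half-space up to volume $1/n$ inside $[-1,1]^k$. By Hoeffding's inequality for random signs and a union bound over this family, some choice of signs makes every half-space integral at most $C\sqrt L\,\epsilon^{(k+3)/2}$ in absolute value.

Fix these signs, and let $f^*$ be $g$ applied to the first $k$ coordinates. Conditioning on the other coordinates gives the same bound for $|\langle f^*,H_{w,b}\rangle_\mu|$. Half-spaces, together with the whole space, form a class of VC dimension $d+1$. Hence, with high probability, replacing $\mu$ by $\mu_n$ changes these quantities by at most
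$$C\epsilon\sqrt{L/n}\le C\sqrt L\,\epsilon^{(k+3)/2}.$$
In particular, $|\int f^*d\mu_n|\le C\epsilon\sqrt{L/n}$, and the second claim follows. The first follows from this bound and Hoeffding's inequality for $(f^*/\epsilon)^2$. ∎
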